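# The message sets for which Gaussian signalling always suffices on a product of two unmatched Gaussian broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a broadcast channel made of two scalar Gaussian subchannels that rank $K$ receivers in opposite orders. Independent messages are addressed to subsets of the receivers, and every receiver wants at least one message. We show that Gaussian signalling, meaning superposition or dirty paper coding with Gaussian auxiliary variables, attains the capacity region for all noise variances and powers if and only if each message is addressed to consecutive receivers. For such messages the capacity region is given explicitly. When a message skips a receiver, a modulo-reduced auxiliary variable can outperform Gaussian ones of every block length and covariance. This occurs at high, equal powers with noise variances $1,2,3$ on one subchannel and $3,2,1$ on the other. There, both outer receivers can operate at capacity while all three receivers decode a common message at a rate within a constant of the middle receiver's capacity. Under the same requirement, Gaussian signalling forces the common rate to zero.

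## I. Introduction

A broadcast (BC) channel carries several messages from one transmitter, each to its own subset of the receivers [1]. We call this subset the *audience* of the message. On a scalar Gaussian BC channel the receivers are ordered by their noise variances, and superposition coding with Gaussian signalling is optimal [2].

The simplest Gaussian channel without such an order is the product of two scalar channels that rank the receivers in opposite ways. El Gamal [3] found its capacity region for two receivers with common and particular messages. Gaussian signalling is also optimal for any number of receivers with particular messages only, on parallel [4] and multiple-antenna [5] channels, and for two multiple-antenna receivers with a common message [6].

Less is known when three or more receivers share messages. Gohary and Davidson [7] considered the unmatched product with three receivers, three particular messages and a common message, and stated that a Gaussian superposition region is its capacity region. Nair and El Gamal [8] showed that a receiver can gain by decoding the common message indirectly, through codewords meant for others. Superposition coding is optimal for certain groups of receivers that satisfy ordering conditions [9], [10]. However, Nair and Yazdanpanah [11] showed that its single-letter region is not optimal on an unmatched product of erasure channels, when one message is common and the other is addressed to the two outer receivers.

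The channel of [7] has a receiver that lies in the middle on both subchannels, so that a message can skip it. This suggests a question: *for which collections of audiences is Gaussian signalling sufficient on the unmatched product?* We answer it for any number of receivers, each of which wants some message. If all audiences are intervals of consecutive receivers, Gaussian signalling is optimal for all noise variances and powers. If any audience is not an interval, there are noise variances and powers for which it is strictly suboptimal, in the sense defined in Section IV. For three receivers, the first statement covers six of the seven possible messages simultaneously. It also shows that the region stated in [7] must be enlarged; see Remark 2.

Our argument has three parts. First, we construct an auxiliary variable whose mutual informations with the receivers follow any prescribed order, provided that their noise vectors lie on a line. At high power, this determines all but a bounded piece of the capacity boundary for a common message and one message with an arbitrary audience. Second, we prove a determinant inequality that limits all Gaussian auxiliary variables on such channels. Third, we prove a converse for interval messages by revealing outputs and messages along a monotone path.

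Non-Gaussian signalling is known to help on some fading [12] and compound multiple-antenna [13] BC channels. Perturbation arguments for this purpose appear in [12], and a cosine perturbation is used against a different entropy conjecture in [14]. Our converse uses Costa's concavity of entropy power [15], which was applied to differences of mutual informations in [16].

Section II gives the model. Sections III and IV treat a message that skips a receiver. Sections V–VIII establish the capacity region for interval messages. Section IX combines these into the main result, and Section X concludes. The longer proofs are in the appendices.

*Notation:* Logarithms are natural, $C(x)\triangleq\frac12\log(1+x)$, and $[i,j]\triangleq\{i,\dots,j\}$. Empty sums are zero.

## II. System Model

The input is $X=(X_1,X_2)$, subject to average power constraints $P_1,P_2>0$. Receiver $k\in[1,K]$ observes $Y_k=(A_k,B_k)$. Here $A_k$ is $X_1$ plus Gaussian noise of variance $N_k$, and $B_k$ is $X_2$ plus Gaussian noise of variance $N'_k$. The noises are memoryless and independent across subchannels, and

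$$0<N_1<\dots<N_K,\qquad N'_1>\dots>N'_K>0. \tag{1}$$

Only the marginal channel of each receiver matters, so we take the subchannels to be physically degraded:

$$X_1\to A_1\to\dots\to A_K,\qquad X_2\to B_K\to\dots\to B_1 .$$

For $K=3$ this is the channel of [7]. The single-user capacity of receiver $k$ is

$$C_k=C_k(P_1,P_2)\triangleq C(P_1/N_k)+C(P_2/N'_k).$$

For each audience $S$ in a given family there is an independent uniform message of rate $R_S$, which every receiver in $S$ must decode. The codeword is a function of the collection $M$ of all messages. The capacity region is the closure of the set of rate vectors attainable with vanishing average error probability.

We call the channel *collinear* if, for some $\eta>0$ and $\Lambda$,

$$\eta N_k+N'_k=\Lambda,\qquad k=1,\dots,K. \tag{2}$$

This holds, for example, when the variances on each subchannel are equally spaced. Collinearity is assumed in Sections III and IV, but not in Sections V–VIII.

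## III. Achievable Rates for a Message That Skips a Receiver

Consider a common message of rate $R_0$ and a message with a nonempty audience $S\subsetneq[1,K]$. We use the standard superposition coding bound [8], [17]. For any $(U,X)$ that is independent of the noises and meets the power constraints, the capacity region contains the nonnegative pairs with

$$R_0\le I(U;Y_k),\quad k\notin S, \tag{3a}$$

$$R_S\le I(X;Y_j|U),\qquad R_0+R_S\le I(X;Y_j),\quad j\in S. \tag{3b}$$

We seek a variable $U$ that is more informative to every receiver outside $S$ than to any receiver in $S$.

Let $\Xi$ be a random point of the torus $(\mathbb R/2\pi\mathbb Z)^2$, with density $f$ relative to the uniform probability measure. Let $Z_1,Z_2$ be standard Gaussian variables, independent of each other and of $\Xi$. Denote by $D(u,v)$ the relative entropy of

$$\Xi+(\sqrt{\eta u}\,Z_1,\sqrt v\,Z_2)\pmod{2\pi}$$

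with respect to the uniform measure.

*Lemma 1:* On a collinear channel, the numbers $D(N_k,N'_k)$, $k=1,\dots,K$, can be put in any prescribed strict order by choosing $f$ to be a suitable positive trigonometric polynomial. For this $f$, the function $D$ is continuous.

*Proof:* See Appendix I. ■

*Theorem 1:* Let the channel be collinear. There is a number $P_0$, depending only on the noise variances and $S$, with the following property. If $P_1,P_2\ge P_0$ and

$$0\le R_0\le R^*\triangleq\min_k\,\big[C_k(P_1,P_2)-C_k(P_0,P_0)\big], \tag{4}$$

then the largest $R_S$ for which $(R_0,R_S)$ is in the capacity region is $\min_{j\in S}C_j-R_0$.

*Proof:* Write $C_S=\min_{j\in S}C_j$. Each member of $S$ decodes both messages, so $R_0+R_S\le C_S$.

For achievability, use Lemma 1 to make $D(N_k,N'_k)>D(N_j,N'_j)$ for all $k\notin S$ and $j\in S$. Let $V$, $\tilde X$ and $\Xi$ be independent, with

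$$V\sim\mathcal N\big(0,\operatorname{diag}(P_1-P_0,P_2-P_0)\big),\qquad \tilde X\sim\mathcal N(0,P_0I).$$

Set

$$X=V+\tilde X,\qquad \Theta=(\sqrt\eta\,\tilde X_1,\tilde X_2)+\Xi\pmod{2\pi},\qquad U=(V,\Theta). \tag{5}$$

Given $(V,Y_k)$, the components of $\tilde X$ are independent and Gaussian, with variances

$$e_k=\frac{P_0N_k}{P_0+N_k},\qquad e'_k=\frac{P_0N'_k}{P_0+N'_k}.$$

Translations of the torus preserve entropy, and hence

$$I(U;Y_k)=C_k(P_1,P_2)-C_k(P_0,P_0)+D(e_k,e'_k)-D(P_0,P_0). \tag{6}$$

The first difference in (6) is $I(V;Y_k)$. It lies within $(N_k+N'_k)/(2P_0)$ of $\frac12\log(P_1P_2/P_0^2)$, which does not depend on $k$. Also, $(e_k,e'_k)\to(N_k,N'_k)$ as $P_0\to\infty$. We can therefore fix $P_0$ so that, for all $P_1,P_2\ge P_0$,

$$r\triangleq\min_{k\notin S}I(U;Y_k)\ge\max_{j\in S}I(U;Y_j).$$

Since $I(U;Y_k)\ge I(V;Y_k)$, we also have $r\ge R^*$.

The input in (5) is Gaussian with independent components of full power. Thus, for $j\in S$, we have $I(X;Y_j)=C_j$ and $I(X;Y_j|U)\ge C_S-r$. It follows that $R_0=\min\{r,C_S\}$ and $R_S=C_S-R_0$ satisfy (3). This value of $R_0$ is at least $R^*$. Smaller values are obtained by using part of the common message to carry the message for $S$. ■

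Every achievable common rate is at most $\min_kC_k$. Hence Theorem 1 determines the boundary except over a range of $R_0$ whose length is bounded independently of the powers.

## IV. An Outer Bound on the Rates Attained by Gaussian Signalling

Fix receivers $i<k<j$ and two distinct messages. The first has rate $R_0$ and is wanted by $k$; it need not be common. The second has rate $R_S$ and is wanted by $i$ and $j$. Let $\mathcal G$ be the closure of the set of nonnegative pairs satisfying

$$nR_0\le I(U;Y_k),\qquad n(R_0+R_S)\le I(U;Y_k)+\min_{\ell\in\{i,j\}}I(X;Y_\ell|U) \tag{7}$$

for some block length $n$ and some $(U,X)$ such that $X\in\mathbb R^{2n}$ meets the power constraints and is *conditionally Gaussian given $U$*. The conditional mean and covariance may depend arbitrarily on $U$, and the covariance may be singular. Thus $\mathcal G$ allows time sharing, power control, and correlation across subchannels and time.

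The region $\mathcal G$ contains the superposition region (3) evaluated with Gaussian variables. It also contains the Gaussian evaluation of Marton's region [17], and hence the dirty paper coding rates. Indeed, for receivers $k$ and $\ell$, Marton's conditions include

$$nR_0\le I(W,V;Y_k),\qquad n(R_0+R_S)\le I(W,V;Y_k)+I(V';Y_\ell|W)-I(V';V|W).$$

These imply (7) with $U=(W,V)$, because $I(V';Y_\ell|W)-I(V';V|W)\le I(X;Y_\ell|W,V)$.

Without the Gaussian restriction, (7) gives an outer bound on the capacity region, by Fano's inequality with $U$ equal to the first message. We say that *Gaussian signalling is insufficient* if some achievable pair lies outside $\mathcal G$.

For a collinear channel, define

$$\nu_\ell\triangleq N_\ell N'_\ell,\qquad \theta\triangleq\frac{N_j-N_k}{N_j-N_i},\qquad \tau\triangleq\frac{\theta\nu_i+(1-\theta)\nu_j}{\nu_k}.$$

The product $NN'$ is strictly concave along the line (2), so $0<\tau<1$.

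*Lemma 2:* Let the channel be collinear, let $X$ be as in the definition of $\mathcal G$, and put $F_\ell=I(X;Y_\ell|U)/n$. Then

$$e^{2F_k}\ge\tau\, e^{2\min\{F_i,F_j\}}+1-\tau. \tag{8}$$

*Proof:* See Appendix II. ■

*Theorem 2:* On a collinear channel, every pair in $\mathcal G$ satisfies

$$\tau e^{2(R_0+R_S)}+(1-\tau)e^{2R_0}\le e^{2C_k}. \tag{9}$$

If also $C_i=C_j$, then every pair in $\mathcal G$ with $R_0>0$ has $R_0+R_S<C_i$.

*Proof:* Multiply (8) by $e^{2I(U;Y_k)/n}$. The left hand side becomes $e^{2I(X;Y_k)/n}\le e^{2C_k}$, and applying (7) to the right hand side gives (9).

Next, $\nu_\ell(e^{2C_\ell}-1)=P_1P_2+P_1N'_\ell+P_2N_\ell$ is affine along the line (2). If $C_i=C_j$, this gives $e^{2C_k}=\tau e^{2C_i}+1-\tau$. Then (9) reads

$$e^{2(R_0+R_S)}\le e^{2C_i}-(\tau^{-1}-1)(e^{2R_0}-1), \tag{10}$$

which proves the last assertion. ■

*Remark 1:* Take noise variances $(1,2,3)$ and $(3,2,1)$, powers $P_1=P_2=P$, and $S=\{1,3\}$. Then $C_1=C_3$ and $\tau=3/4$. Suppose that both outer receivers must operate at capacity. Gaussian signalling then gives $R_0=0$, whereas Theorem 1 gives $R_0=C_2-O(1)$ as $P\to\infty$. At $R_0=R^*$, the sum-rate loss in (10) stays bounded away from zero. □

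## V. An Achievable Rate Region for Interval Messages

Now let the noise variances be arbitrary, subject to (1), and let there be a message for every interval $[i,j]$. Some rates may be zero. A *power partition* $Q$ consists of numbers

$$0=Q_0\le Q_1\le\dots\le Q_{K-1}\le P_1,\qquad 0=Q'_{K+1}\le Q'_K\le\dots\le Q'_2\le P_2 .$$

For $k,p,q\in[1,K]$, define

$$a_j\triangleq\frac12\log\frac{N_j+Q_j}{N_j+Q_{j-1}}\quad(1\le j<K),\qquad b_i\triangleq\frac12\log\frac{N'_i+Q'_i}{N'_i+Q'_{i+1}}\quad(1<i\le K), \tag{11a}$$

$$c_k\triangleq\frac12\log\frac{N_k+P_1}{N_k+Q_{k-1}}+\frac12\log\frac{N'_k+P_2}{N'_k+Q'_{k+1}}, \tag{11b}$$

$$g_{pq}\triangleq\sum_{j=p}^{K-1}a_j+\sum_{i=2}^{q}b_i,\qquad R(p,q)\triangleq\sum_{[i,j]:\ j\ge p,\ i\le q}R_{[i,j]}. \tag{11c}$$

Let $\mathcal R$ be the set of nonnegative rate vectors for which some partition satisfies

$$R(p,q)\le c_k+g_{pq}-g_{kk},\qquad k,p,q\in[1,K]. \tag{12}$$

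The code behind (12) has $2K-1$ layers. A layer of rate $a_j$ reaches $[1,j]$, a layer of rate $b_i$ reaches $[i,K]$, and a layer of rate $r_0=\min_k(c_k-g_{kk})$ reaches everyone. A layer may serve any message whose whole audience it reaches.

*Lemma 3:* The region $\mathcal R$ is compact, convex and contained in the capacity region. It consists of the vectors obtained by choosing a partition with $r_0\ge0$ and sharing all or part of each layer's rate among the messages that it may serve.

*Proof:* See Appendix III. ■

*Remark 2:* Even without partially common messages, $\mathcal R$ can exceed the region in [7, Eq. (2)]. (We refer to the 2009 arXiv version.) Take variances $(1,2,10)$ and $(10,2,1)$, with $P_1=P_2=10$. The partition $Q_1=Q'_3=0$, $Q_2=Q'_2=1$ attains

$$R_{[1,3]}=\tfrac12\log\tfrac{40}{3},\qquad R_{[2,2]}=\log\tfrac32,$$

whose sum is $\frac12\log30$.

In the notation of [7], put $x_\ell=(\theta_\ell^1+\theta_\ell^2)P_\ell$. The constraints involving $h_{023}$ and $f_{012}$ require $110(2+x_\ell)/(10+x_\ell)\ge30$, and hence $x_1,x_2\ge1$. The constraint involving $f_0$ then limits the common rate to $\frac12\log10$. Thus [7, Theorem 9] does not hold as stated. Its conclusion that Gaussian signalling suffices is restored by Theorem 3 below, once the common message is decoded indirectly, as in [8]. □

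## VI. The Boundary of the Region as an Optimization Problem

A *staircase* is a sequence $(p_t,q_t)$, $t=0,\dots,2K-2$, from $(K,1)$ to $(1,K)$, in which each step either lowers $p$ by one or raises $q$ by one. Maximizing a weighted sum-rate involves only the constraints along one staircase. The converse may therefore use a different partition for each staircase.

*Lemma 4:* Let $R\ge0$. Suppose that for every staircase there is a partition that satisfies (12) for all $k$ and all $(p,q)$ on that staircase. Then $R\in\mathcal R$.

*Proof:* The region $\mathcal R$ is compact, convex and closed under decreasing rates. It is therefore enough to find, for each nonzero weight vector $w\ge0$, a point of $\mathcal R$ whose weighted sum is at least that of $R$.

Let $\bar w$ be the largest weight. For $0\le s<\bar w$, consider the intervals of weight greater than $s$. Let $p(s)$ be their least right endpoint and $q(s)$ their greatest left endpoint. As $s$ decreases, $p(s)$ cannot increase and $q(s)$ cannot decrease. Hence all these pairs lie on one staircase.

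Take the partition provided for that staircase. The constraints at $(K,1)$ give $r_0\ge0$, and

$$\sum_{[i,j]}w_{[i,j]}R_{[i,j]}\le\int_0^{\bar w}R(p(s),q(s))\,ds\le\int_0^{\bar w}\big(r_0+g_{p(s)q(s)}\big)\,ds .$$

Now $j\ge p(s)$ exactly when some interval inside $[1,j]$ has weight greater than $s$. The coefficient of $a_j$ in the last integral is therefore the largest weight of a message that this layer may serve. The same holds for $b_i$ and $r_0$. Giving each layer to such a message yields the required point, by Lemma 3. ■

## VII. Information Theoretic Bounds for Interval Messages

Fix a staircase and a sequence of codes of length $n$ with vanishing error probability. Channel variables now denote blocks of length $n$. Let $\mathcal U_t$ be the collection of messages counted in $R(p_t,q_t)$, and let

$$\mathcal F_t\triangleq(\mathcal U_t,A_{p_t},B_{q_t}).$$

If the step from $t$ to $t+1$ lowers $p$ to $j$, define $\alpha_j\triangleq I(M;A_j|\mathcal F_t)$. If it raises $q$ to $i$, define $\beta_i\triangleq I(M;B_i|\mathcal F_t)$.

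*Lemma 5:* For every $k$ and $t$, with $(p,q)=(p_t,q_t)$,

$$nR(p,q)+I(M;A_p,B_q|\mathcal U_t)+\sum_{j<p}\alpha_j+\sum_{i>q}\beta_i\le nC_k+\sum_{j<k}\alpha_j+\sum_{i>k}\beta_i+o(n). \tag{13}$$

*Proof:* See Appendix IV. ■

## VIII. The Capacity Region for Interval Messages

To express (13) through a power partition, define the strictly increasing functions

$$d_j(x)\triangleq C(x/N_j)-C(x/N_{j+1}),\qquad d'_i(x)\triangleq C(x/N'_i)-C(x/N'_{i-1}).$$

*Lemma 6:* For each code and staircase there is a partition such that $\alpha_j=nd_j(Q_j)$, $\beta_i=nd'_i(Q'_i)$ and, for every $t$, with $(p,q)=(p_t,q_t)$,

$$I(M;A_p,B_q|\mathcal U_t)\ge nC(Q_{p-1}/N_p)+nC(Q'_{q+1}/N'_q). \tag{14}$$

*Proof:* See Appendix V. ■

*Theorem 3:* For all noise variances satisfying (1) and all powers, the capacity region with interval messages is $\mathcal R$. It is attained by superposition coding with Gaussian signalling.

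*Proof:*

- Achievability: This is Lemma 3, whose proof uses Gaussian superposition codebooks.
- Converse: Fix a staircase and take the partition in Lemma 6. Rearranging (11) gives, for all $p,q$,

$$C(Q_{p-1}/N_p)+C(Q'_{q+1}/N'_q)+\sum_{j<p}d_j(Q_j)+\sum_{i>q}d'_i(Q'_i)=g_{1K}-g_{pq}.$$

Moreover, $C_k=c_k+C(Q_{k-1}/N_k)+C(Q'_{k+1}/N'_k)$. Substituting these identities and (14) into (13) gives

$$R(p,q)+g_{1K}-g_{pq}\le c_k+g_{1K}-g_{kk}+o(1)$$

for all $k$ and all $(p,q)$ on the staircase. The partitions lie in a compact set, so a subsequential limit satisfies (12) along the staircase. Lemma 4 now gives $R\in\mathcal R$. ■

## IX. The Message Sets for Which Gaussian Signalling Is Sufficient

The preceding theorems combine to give the main result.

*Theorem 4:* Let $\mathcal A$ be a family of nonempty audiences whose union is $[1,K]$.

1. If every member of $\mathcal A$ is an interval, then superposition coding with Gaussian signalling attains the capacity region for all noise variances satisfying (1) and all powers.
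2. Otherwise, there are noise variances satisfying (1) for which Gaussian signalling is insufficient, in the sense of Section IV, at all sufficiently large $P_1=P_2$.

*Proof:* The first statement is Theorem 3 with the unused rates set to zero.

For the second, take $S\in\mathcal A$ that is not an interval. Choose $i<k<j$ such that $i,j\in S$ and no member of $S$ lies strictly between them. Choose $S'\in\mathcal A$ containing $k$. Let

$$N_\ell=2+s_\ell,\qquad N'_\ell=2-s_\ell,\qquad -2<s_1<\dots<s_K<2,\qquad s_i=-1,\quad s_j=1.$$

This channel is collinear. With $P_1=P_2=P$, the quantity

$$e^{2C_\ell}=\frac{(P+2)^2-s_\ell^2}{4-s_\ell^2}$$

is increasing in $s_\ell^2$. Hence $C_i=C_j=\min_{\ell\in S}C_\ell$.

For $P>P_0$ we have $R^*>0$. Send the message for $S'$ as a common message, and give zero rate to all messages other than those for $S$ and $S'$. By Theorem 1, the pair $(R_{S'},R_S)=(R^*,C_i-R^*)$ is in the capacity region. By Theorem 2, it is not in $\mathcal G$. ■

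*Remark 3:* The failure does not require exact collinearity or symmetry. Multiplying one noise variance by $\rho$ changes each mutual information in (3) and (7) by at most $\frac12|\log\rho|$ per channel use, for every input and block length. For each fixed $P>P_0$, the strict gap therefore persists on an open set of noise variances. □

## X. Conclusion

On the unmatched Gaussian product, the families of interval audiences are exactly those, among families covering all receivers, for which Gaussian signalling is always sufficient. Their capacity region is given by (12). For a common message and one arbitrary audience, the modulo construction (5) determines all but a bounded piece of the boundary on collinear channels at high power.

That construction is perturbative, and we have not optimized its gain or the threshold $P_0$. We have not determined the remaining piece of the boundary, nor the capacity region for a message that skips a receiver on a general channel of the form (1).

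## Appendix I
## Proof of Lemma 1

For real $\lambda_1,\dots,\lambda_K$ and small $\delta>0$, take

$$f(x,y)=1+\tfrac12\cos x\cos y+\delta\sum_{m=1}^K\lambda_m\cos2mx .$$

This is a positive density. Adding the Gaussian noise in the definition of $D(u,v)$ turns it into

$$f_{u,v}(x,y)=1+\tfrac12e^{-(\eta u+v)/2}\cos x\cos y+\delta\sum_{m=1}^K\lambda_me^{-2m^2\eta u}\cos2mx .$$

Write $\langle\cdot\rangle$ for the average over the torus. Then $D(u,v)=\langle f_{u,v}\log f_{u,v}\rangle$, which is continuous.

By (2), the coefficient of $\cos x\cos y$ has the same value $z=\frac12e^{-\Lambda/2}$ at every receiver. Expanding in $\delta$ therefore gives

$$D(N_k,N'_k)=D_0+\delta\sum_{m=1}^K\lambda_m\kappa_me^{-2m^2\eta N_k}+O(\delta^2), \tag{15}$$

where $D_0$ does not depend on $k$ and

$$\kappa_m=\big\langle\cos(2mx)\log(1+z\cos x\cos y)\big\rangle .$$

Expand the logarithm in its uniformly convergent power series. The odd powers vanish on averaging over $y$, and the even powers give

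$$\kappa_m=-\sum_{\ell\ge m}\frac{z^{2\ell}}{2\ell\,16^{\ell}}\binom{2\ell}{\ell}\binom{2\ell}{\ell-m}<0 .$$

A nonzero combination of $K$ distinct real exponentials has at most $K-1$ real zeros, by Rolle's theorem and induction. Hence the matrix $(e^{-2m^2\eta N_k})_{k,m}$ is nonsingular. Since no $\kappa_m$ vanishes, we can choose $\lambda$ to give the $K$ coefficients of $\delta$ in (15) any prescribed values. Choose these values in the desired strict order, and then take $\delta$ sufficiently small.

## Appendix II
## Proof of Lemma 2

Condition on $U=u$. Let $\Sigma$ be the conditional covariance of $X$, and let $F_\ell(u)=I(X;Y_\ell|U=u)/n$. Put

$$\Sigma_\ell=\Sigma+\operatorname{diag}(N_\ell I_n,N'_\ell I_n),\qquad E_\ell=(\det\Sigma_\ell)^{1/n}=\nu_\ell e^{2F_\ell(u)} .$$

With $s_\ell=N_\ell-N_k$ and $J=\operatorname{diag}(I_n,-\eta I_n)$, collinearity gives $\Sigma_\ell=\Sigma_k+s_\ell J$.

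By Sylvester's law of inertia, $\Sigma_k^{-1/2}J\Sigma_k^{-1/2}$ has $n$ positive eigenvalues $\mu_m$ and $n$ negative eigenvalues $-\mu'_m$. Write $\mathrm{GM}$ for the geometric mean over $m=1,\dots,n$. Taking determinants shows that $\mathrm{GM}[\mu_m\mu'_m]=\eta/E_k$. The numbers $1+s_\ell\mu_m$ and $1-s_\ell\mu'_m$ are positive, because $\Sigma_\ell$ is positive definite.

The geometric mean is superadditive and is at most the arithmetic mean. Therefore

$$\begin{aligned}\frac{E_\ell+\eta s_\ell^2}{E_k}&=\mathrm{GM}\big[(1+s_\ell\mu_m)(1-s_\ell\mu'_m)\big]+\mathrm{GM}\big[s_\ell^2\mu_m\mu'_m\big]\\&\le\mathrm{GM}\big[1+s_\ell(\mu_m-\mu'_m)\big]\le1+\frac{s_\ell}{n}\sum_m(\mu_m-\mu'_m).\end{aligned}$$

Average this over $\ell=i,j$ with weights $\theta$ and $1-\theta$. The average of $s_\ell$ is zero. Since

$$\nu_\ell=\nu_k+s_\ell(N'_k-\eta N_k)-\eta s_\ell^2,$$

the average of $\eta s_\ell^2$ is $(1-\tau)\nu_k$. We obtain

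$$2F_k(u)\ge\log\Big(\frac{\theta\nu_i}{\nu_k}e^{2F_i(u)}+\frac{(1-\theta)\nu_j}{\nu_k}e^{2F_j(u)}+1-\tau\Big).$$

The right hand side is convex in $(F_i(u),F_j(u))$. By Jensen's inequality, the same bound holds for the averages $F_i,F_j,F_k$. The first two coefficients sum to $\tau$, and (8) follows.

## Appendix III
## Proof of Lemma 3

### A. Convexity

Let $\mathcal L$ be the set of vectors $(r,a,b)$ in which $a,b$ arise from a partition, $r\ge0$, and $r+g_{kk}\le c_k$ for every $k$. This set is compact. With $N_0=0$, induction in (11a) gives

$$N_k+Q_{k-1}=\sum_{j=1}^k(N_j-N_{j-1})\exp\Big(2\sum_{\ell=j}^{k-1}a_\ell\Big).$$

Thus $\log(N_k+Q_{k-1})$ is convex in $a$, and likewise $\log(N'_k+Q'_{k+1})$ is convex in $b$. The ordering of the partition amounts to $a,b\ge0$. The two power constraints and the constraints $r+g_{kk}\le c_k$ are then convex, so $\mathcal L$ is convex.

A vector $R\ge0$ belongs to $\mathcal R$ exactly when some point of $\mathcal L$ satisfies the linear inequalities

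$$R(p,q)\le r+g_{pq},\qquad p,q\in[1,K]. \tag{16}$$

Here we have used that (12) at $(p,q)=(K,1)$ forces $r_0\ge0$. Hence $\mathcal R$ is compact and convex.

### B. Sharing the layers

The messages counted in $R(p,q)$ can be served only by the layers counted in $r+g_{pq}$. Every sharing therefore satisfies (16).

Conversely, take a nonempty set of messages, with least right endpoint $p$ and greatest left endpoint $q$. Its total rate is at most $R(p,q)$, and the layers that may serve at least one of its members have total rate $r+g_{pq}$. Thus (16) says that no set of demands exceeds the supply available to it. By the max-flow min-cut theorem, a sharing exists.

### C. Coding

Let $m_0$, $m_j$ and $m'_i$ be the layer indices, with rates equal to $1-\epsilon$ times $r$, $a_j$ and $b_i$, respectively. Transmit

$$X_1=V(m_0)+\sum_{j=1}^{K-1}V_j(m_0,m_j),\qquad X_2=V'(m_0)+\sum_{i=2}^{K}V'_i(m_0,m'_i).$$

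All codewords are drawn independently, with i.i.d. Gaussian entries. The variances of $V,V_j,V',V'_i$ are $P_1-Q_{K-1}$, $Q_j-Q_{j-1}$, $P_2-Q'_2$ and $Q'_i-Q'_{i+1}$, with the usual arbitrarily small power back-off.

Receiver $k$ treats $V_j$, $j<k$, and $V'_i$, $i>k$, as noise. It seeks the unique $m_0$ for which some choice of the remaining indices is jointly typical with $Y_k$. Every candidate with a wrong $m_0$ is independent of $Y_k$. The number of candidates has exponent $(1-\epsilon)(r+g_{kk})$, and the relevant mutual information is $c_k\ge r+g_{kk}$. Hence this step succeeds with probability tending to one.

Knowing $m_0$, the receiver decodes $m_{K-1},\dots,m_k$ successively from $A_k$. This succeeds because $N_k\le N_j$ for $j\ge k$. In the same way it decodes $m'_2,\dots,m'_k$ from $B_k$. Letting $\epsilon\to0$ completes the proof.

## Appendix IV
## Proof of Lemma 5

We bound $H(M)$ from below and from above.

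### A. The lower bound

By degradedness, $M\to\mathcal F_{t+1}\to\mathcal F_t$ is a Markov chain. Thus

$$I(M;\mathcal F_{t+1})-I(M;\mathcal F_t)=I(M;\mathcal F_{t+1}|\mathcal F_t),$$

which is at least the quantity $\alpha_j$ or $\beta_i$ attached to that step. The steps after $(p,q)=(p_t,q_t)$ are those with $j<p$ or $i>q$. Summing over them gives

$$H(M)\ge H(\mathcal U_t)+I(M;A_p,B_q|\mathcal U_t)+\sum_{j<p}\alpha_j+\sum_{i>q}\beta_i, \tag{17}$$

where $H(\mathcal U_t)=nR(p,q)+o(n)$.

### B. The upper bound

Let $x_t=\min\{k,p_t\}$, $y_t=\max\{k,q_t\}$ and $\mathcal E_t=(A_{x_t},B_{y_t})$. The output of every receiver in $[x_t,y_t]$ is a degraded version of $\mathcal E_t$.

If the message for $[i,j]$ belongs to $\mathcal U_t$, then $j\ge x_t$ and $i\le y_t$. Since $x_t\le y_t$, the intervals $[i,j]$ and $[x_t,y_t]$ intersect. This is where we use the assumption that audiences are intervals. Fano's inequality now gives $H(\mathcal U_t|\mathcal E_t)=o(n)$ for every $t$, and consequently

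$$H(M|\mathcal E_t,\mathcal U_t)-H(M|\mathcal E_{t+1},\mathcal U_{t+1})\le I(M;\mathcal E_{t+1}|\mathcal E_t,\mathcal U_t)+o(n). \tag{18}$$

We have $\mathcal E_{t+1}=\mathcal E_t$ unless the step lowers $p$ to some $j<k$ or raises $q$ to some $i>k$. In the first case, the mutual information in (18) equals

$$h(A_j|A_{j+1},B_{y_t},\mathcal U_t)-h(A_j|A_{j+1},X_1).$$

This is at most $\alpha_j$, because $B_{q_t}$ is a degraded version of $B_{y_t}$. In the second case it is at most $\beta_i$, by symmetry.

Finally, $\mathcal E_0=Y_k$ and $\mathcal U_{2K-2}=M$. Summing (18), and using $H(\mathcal U_0|Y_k)=o(n)$, gives

$$H(M|Y_k)\le\sum_{j<k}\alpha_j+\sum_{i>k}\beta_i+o(n).$$

Adding $I(M;Y_k)\le nC_k$ and comparing with (17) proves (13).

## Appendix V
## Proof of Lemma 6

We treat subchannel 1; subchannel 2 is symmetric. Let $G_j=(\mathcal U_t,B_{q_t})$, where $t$ is the index at which the step lowering $p$ to $j$ begins. Then $\alpha_j=I(M;A_j|A_{j+1},G_j)$.

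For side information $G$ of this form, each of $I(M;A_\ell|G)$ and $I(M;A_\ell|A_{\ell+1},G)$ is a conditional entropy of $A_\ell$ minus a term that does not depend on $G$. Hence neither can increase when $G$ is replaced by the side information from a later point of the staircase.

### A. Specifying the partition

Fix $j$. For an independent standard Gaussian vector $Z$, define

$$\Phi(N)=\frac1{2\pi e}\exp\Big(\frac2n\,h(X_1+\sqrt N Z\,|\,G_j)\Big),\qquad \sigma_\ell=\Phi(N_\ell)-N_\ell .$$

The conditional entropy power inequality [2] says that $\Phi(N)-N$ is nonnegative and nondecreasing. The power constraint bounds it by $P_1$. Since $I(M;A_\ell|G_j)=nC(\sigma_\ell/N_\ell)$,

$$0\le\alpha_j/n=C(\sigma_j/N_j)-C(\sigma_{j+1}/N_{j+1})\le d_j(\sigma_{j+1}).$$

There is therefore a unique $Q_j\in[0,\sigma_{j+1}]\subseteq[0,P_1]$ with $\alpha_j=nd_j(Q_j)$. It satisfies

$$I(M;A_{j+1}|G_j)\ge nC(Q_j/N_{j+1}). \tag{19}$$

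### B. Ordering the partition

Costa's theorem [15] states that, for a random $n$-vector $W$ with finite second moment and independent of $Z$, the function $\exp\big(\frac2nh(W+\sqrt NZ)\big)$ is concave in $N>0$. The function $\Phi$ is a geometric mean of such functions over the values of $G_j$. It is therefore concave as well.

The equation defining $Q_j$ says that, for some $\gamma>0$, we have $\Phi(N)=\gamma(N+Q_j)$ at both $N=N_j$ and $N=N_{j+1}$. For $j\ge2$, concavity then gives $\Phi(N_{j-1})\le\gamma(N_{j-1}+Q_j)$. Hence

$$nd_{j-1}(Q_{j-1})=\alpha_{j-1}\le I(M;A_{j-1}|A_j,G_j)=\frac n2\log\frac{\Phi(N_{j-1})N_j}{\Phi(N_j)N_{j-1}}\le nd_{j-1}(Q_j).$$

Thus $Q_{j-1}\le Q_j$, as required of a partition.

### C. Proving (14)

The outputs $A_p$ and $B_q$ are conditionally independent given $M$, so

$$I(M;A_p,B_q|\mathcal U_t)\ge I(M;A_p|\mathcal U_t,B_q)+I(M;B_q|\mathcal U_t,A_p).$$

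If $p\ge2$, the step lowering $p$ to $p-1$ begins at or after index $t$. By (19), the first term on the right hand side is therefore at least

$$I(M;A_p|G_{p-1})\ge nC(Q_{p-1}/N_p).$$

If $p=1$, the required bound holds because $Q_0=0$. The symmetric bound on the second term completes the proof.
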